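# Peer-Adjusted Counterfactual Metrics: Minimax Regret under Information Asymmetry from One Blinded Second Opinion per Patient

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric that compares treated outcomes with an estimated counterfactual rewards harmful patient selection when providers know more than the regulator. Wang et al. (2023) showed that the regret can be as large as the hidden heterogeneity. We show that a regulator facing many providers can remove most of this regret without observing or modeling the hidden information.

We add one resource to their model: providers can review each other's patients and some external untreated controls. We assume that providers are risk neutral, that reviewers are blinded and see what they would see when treating, and that each provider's case mix differs from the controls only through variables it observes. Private signals may have any joint distribution.

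Our metric uses one number from one random peer per treated patient, and two per control. With $K$ providers who share the controls' case mix, average regret is at most $\sigma/\sqrt K$, where $\sigma$ measures the hidden heterogeneity. In general, $1/K$ is replaced by a Herfindahl index. In the worst case over instances, treatment constraints and equilibria, no mechanism improves on $\sigma/\sqrt K$, even one that reads every peer's signal. Metrics based on truthful forecasts from all peers can have constant regret. We also obtain an exact tradeoff between regret and noise, and the minimax accuracy of the scores used for ranking.

## 1 Introduction

Institutions are increasingly paid and ranked by statistical metrics, and they usually understand their own cases better than the metric's designer does. Hospital report cards are the standard example. Dranove et al. (2003) found that publishing cardiac surgery mortality led providers to select healthier patients, at the expense of sicker ones. Incentives raise similar concerns in transplantation (Anagnostides et al., 2026).

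Wang, Bates, Aronow and Jordan (2023) proposed rewarding the *total treatment effect*: treated outcomes minus estimated untreated outcomes, summed over treated patients. This aligns incentives when regulator and provider have the same information. If the provider sees more, it gains by treating patients who are healthier than their records suggest. Wang et al. bound the regret by twice a measure $\gamma_{\rm marg}$ of hidden heterogeneity, and show that this is tight up to a constant. They leave robust reward design and competition among providers to future work.

We use the second of these directions to address the first. What one provider sees may be partly visible to other providers. However, their observations are unverifiable, their correlations are unknown, and a patient cannot be examined by dozens of clinicians. Asking peers for honest prognoses also turns out to be insufficient.

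Our metric asks a peer to forecast the *error of the benchmark as adjusted by another peer*. It multiplies this forecast by a large gain and adds it to the benchmark. Any information that lets a provider exploit the benchmark then also earns it a profit as a reviewer. Total reviewing profits are bounded independently of the number of providers, so few providers can retain much of an advantage.

**Contributions.** Under the assumptions of Section 2, we prove the following.

1. The reviewers' game has a unique equilibrium. Volume-weighted regret is at most $\sigma\sqrt H$, where $H$ is a Herfindahl index (Theorem 2). The metric depends only on $K$ and a baseline estimate, which may be biased.
2. For case mixes determined by public covariates, $\sigma\sqrt H$ is the exact minimax regret over all mechanisms, judged by their worst equilibrium. Half of it is unavoidable even without treatment constraints (Theorem 3).
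3. Metrics that use peers' truthful forecasts cannot achieve vanishing worst-case regret (Theorem 1).
4. With a common case mix, varying the gain traces the exact worst-case frontier between regret and noise among additive one-opinion metrics (Theorem 4). With $n$ reviews per provider, the scores estimate total treatment effects at the rate $K^{-1/2}+n^{-1/4}$, which is optimal for estimators based on peer signals (Theorem 5).
5. With a common case mix and known $\sigma$, a one-bit opinion suffices, and a limited number of accomplices can be tolerated (Theorem 6).

### 1.1 Related work

**Report cards and risk adjustment.** Chen and Sivey (2021) model patient selection under competing report cards. Wang et al. (2024) ask when an agent will disclose a variable that the evaluator can then verify. Yardstick competition (Shleifer, 1985) sets one firm's benchmark from other firms' results. The closest precedent for our gain is Glazer and McGuire (2000), who show that a regulator who knows the signal structure should overweight a noisy signal of severity. Our regulator sees neither the signals nor their distribution.

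**Causal inference with proxies.** Proximal methods recover effects from proxies under completeness or bridge-function assumptions (Miao et al., 2018; Kallus et al., 2021). Our equilibrium reports act as an approximate bridge function, whose accuracy is proved rather than assumed. Korn and Baumrind (1998) use several clinicians' treatment preferences to identify effects among patients on whom they disagree.

**Eliciting and aggregating forecasts.** First-order beliefs are known to be insufficient for aggregation, and higher-order beliefs can help (Prelec et al., 2017; Palley and Soll, 2019; Chen et al., 2021). Those positive results restrict the information structure. Competition can improve average forecasts by making experts overweight private information (Lichtendahl et al., 2013), and rewarding correct minorities has a related effect (Mann and Helbing, 2017). When experts announce posteriors in sequence, their squared revisions have bounded sum, as in Aaronson (2005). That argument also shows that most experts add little to what the others know, but it uses on the order of $\epsilon^{-2}$ examinations of one patient to reach accuracy $\epsilon$.

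**Quadratic games.** Our review game is a linear Cournot game with private information (Vives, 1988). Uniqueness of equilibrium in such games is classical (Radner, 1962). Its equations are those of ridge-penalized backfitting (Buja et al., 1989), and its payoffs resemble negative correlation learning (Liu and Yao, 1999). The property we need from the benchmark is a form of multiaccuracy (Hébert-Johnson et al., 2018). To our knowledge, the metric, its regret guarantee and the matching lower bounds are new.

## 2 Principal-Agent Model

The regulator is the *principal*, and the $K\ge2$ providers are *agents*.

**Formal model.** A unit has public covariates $X$, signals $U_1,\dots,U_K$, an untreated outcome $Y(0)$, and an outcome $Y^k(1)$ if treated by agent $k$. These have an arbitrary joint law $Q$ with square-integrable outcomes. The agents know $Q$ and the principal does not. Expectations, inner products and the norm $\|\cdot\|$ refer to $L^2(Q)$.

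Agent $k$ receives $n_k$ i.i.d. units. It treats each with probability $\pi_k(X,U_k)$, choosing $\pi_k$ from an arbitrary feasible set $\Pi_k$. The principal sees $X$, the treatment indicator $T$, and the outcome $Y$ of treated units. Nobody observes the outcomes of an agent's untreated units. The principal also has $m\ge1$ external *controls*, drawn from $Q$, for which it sees $X$ and $Y(0)$. All units are independent.

**Assumption 1 (Case Mix).** Agent $k$'s units have a density $\ell_k(X,U_k)\in L^2(Q)$ with respect to $Q$.

Case mix may therefore differ across agents in ways that are hidden from the principal. We say that the case mix is *common* if every $\ell_k\equiv1$.

**Assumption 2 (Blinded Review).** The principal can have agent $j$ examine a control or another agent's unit. Agent $j$ then sees $(X,U_j)$. It is not told whose unit this is or who else reviews it, and it uses one reporting rule $a_j(X,U_j)\in L^2(Q)$ in all reviews.

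Reports need not be truthful. Agents are risk neutral and play a Nash equilibrium.

Let $\hat\mu_0(X)\in L^2(Q)$ be any fixed baseline, and define
$$f=E[Y(0)\mid X,U_1,\dots,U_K]-\hat\mu_0(X),\qquad \sigma=\|f\|,\qquad P_k=E[\,\cdot\mid X,U_k].$$
With a common case mix and $\hat\mu_0=E[Y(0)\mid X]$, agent $k$'s value of $\gamma_{\rm marg}$ is $E|P_kf|\le\sigma$. For outcomes in $[0,1]$, either this baseline or the constant $1/2$ gives $\sigma\le1/2$, whatever the value of $K$.

**Total welfare and regret.** As in Wang et al. (2023), let
$$V_k(\pi)=E[\ell_k\,\pi\,(Y^k(1)-Y(0))],\qquad V_k^*=\sup_{\pi\in\Pi_k}V_k(\pi),\qquad R_k=V_k^*-V_k(\pi_k).$$
With volume shares $s_k=n_k/\sum_jn_j$, define
$$\bar R=\sum_ks_kR_k,\qquad H=\sum_ks_k^2\|\ell_k\|^2 .$$
Thus $\bar R$ is the regret per patient. With a common case mix, $H$ is the Herfindahl index, which equals $1/K$ for equal shares.

## 3 Comparisons of Quality Metrics

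A *one-opinion metric* works as follows. Once agent $k$ has committed to treating unit $i$, and before treatment begins, a uniformly random peer $j\ne k$ examines the unit. This produces an adjustment $r_i=u_{kj}(X_i,U_{j,i})$, where $u_{kj}\in L^2(Q)$. The score is
$$w_k=\frac1{n_k}\sum_{i=1}^{n_k}T_i\big(Y_i-\hat\mu_0(X_i)-r_i\big).$$
Agent $k$'s *edge* is the part of the benchmark's error that it can predict:
$$\beta_k=P_k\Big(f-\frac1{K-1}\sum_{j\ne k}u_{kj}\Big).$$

**Lemma 1 (Edge and Regret).** *For every rule $\pi$,*
$$E[w_k]=V_k(\pi)+E[\ell_k\pi\beta_k].$$
*Every best response has $R_k\le E[\ell_k|\beta_k|]$. If $\Pi_k$ is unconstrained, then for every $\epsilon>0$ there is a treated outcome $Y^k(1)$ for which every best response has $R_k\ge E[\ell_k|\beta_k|]-\epsilon$.*

**Status quo: total treatment effect.** The metric of Wang et al., normalized by $n_k$, makes no adjustment.

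**Reward Function 1 (TT):** $u_{kj}=0$.

Adding agents does not help this metric. Suppose that all agents see the same fair sign $Z$ and that $f=\sigma Z$. By Lemma 1, every agent's regret can then be arbitrarily close to $\sigma$.

**Truthful second opinions.** A natural repair is to elicit peers' prognoses with a proper scoring rule and adjust for them. This fails even if all peers are consulted.

**Theorem 1 (Truthful Forecasts Are Not Enough).** *For every $K$ there is an instance with a common case mix, unconstrained treatment rules and $\sigma\le1$, with the following property. Let agent $k$'s reward be any function of the control data, of $(X,T,TY)$ on its units, and of every other agent's true posterior distribution of $Y(0)$ on each of those units. If agent $k$ has a best response, it has one with $R_k>0.13$.*

A forecast merges what the reviewer knows in common with others and what it reads with private noise. These two parts need different weights, and they cannot be separated afterwards.

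**Forecasting the residual.** The next metric leads the reviewers to choose the weights themselves.

**Reward Function 2 (Peer-Adjusted TT).** Fix a gain $c\in[0,K-1)$.

- *Treated units.* Use the one-opinion metric with $u_{kj}=c\,a_j$.
- *Controls.* Draw a uniformly random ordered pair $(j,l)$ of distinct reviewers. Pay $j$ the amount $\Delta^2-(\Delta-a_j)^2$, where $\Delta=Y(0)-\hat\mu_0(X)-c\,a_l$.

Each agent maximizes its expected score plus any positive multiple of its expected review payments.

**Theorem 2 (Regret With Peer Adjustment).** *Suppose Assumptions 1 and 2 hold, and let $c=(K-1)/2$. The equilibrium reporting rules exist, are unique almost surely, and satisfy*
$$a_k=\beta_k,\qquad\sum_k\|a_k\|^2\le\sigma^2 .$$
*For all feasible sets and all best-response treatment rules,*
$$R_k\le E[\ell_k|a_k|],\qquad \sum_k\frac{R_k^2}{\|\ell_k\|^2}\le\sigma^2,\qquad \bar R\le\sigma\sqrt H .$$

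Two identities explain the result. Write $t=c/(K-1)$ and $A=\sum_ja_j$. When agent $k$ is the paid reviewer of a control, its expected payment is
$$G_k(a)=2\langle a_k,\,f-t(A-a_k)\rangle-\|a_k\|^2=\|\beta_k\|^2-\|a_k-\beta_k\|^2. \tag{1}$$
An optimizing reviewer therefore reports its edge and earns its squared norm. At $t=1/2$, the first expression is $\langle a_k,2f-A\rangle$, so
$$\sum_kG_k(a)=\sigma^2-\|f-A\|^2\le\sigma^2. \tag{2}$$

With a common case mix, at most $\epsilon^{-2}$ agents have regret above $\epsilon\sigma$, however many agents there are. The bound $R_k\le\|a_k\|$ is also observable: unlike $\gamma_{\rm marg}$, it can be estimated from the reports on controls.

**Example.** The instance in Theorem 1 uses independent standard normal variables $Z,W,\varepsilon_1,\dots,\varepsilon_K$, no covariates, $\hat\mu_0=0$, and
$$Y(0)=\frac{\sqrt8Z+W}{3},\qquad U_k=(B_k,W),\qquad B_k=\frac{Z+\sqrt3\,\varepsilon_k}{2}. \tag{3}$$
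The truthful forecast is $(\sqrt2B_k+W)/3$. Since $P_kB_j=B_k/4$ for $j\ne k$, the equilibrium report is
$$a_k=\frac{\sqrt2\,B_k}{3(1+c/4)}+\frac{W}{3(1+c)} .$$
For large $c$, the adjustment $ca_k$ gives the noisy reading four times its truthful weight and leaves the weight on $W$ unchanged. With $K=101$, the worst-case regret $E|\beta_k|$ falls from $0.46$ under TT to $0.028$.

## 4 Optimality under Information Asymmetry

**All mechanisms.** A *general mechanism* may show any unit to any agent, exchange arbitrary messages, randomize, and pay any function of what it observes. We even let it read directly all signals on controls and, on each agent's units, the signals of all *other* agents. An agent's pure strategy consists of a rule in $\Pi_k$ and a plan for its messages.

**Theorem 3 (Minimax Regret).** *Fix $\sigma>0$, the shares, the law of $X$, the baseline, and case mixes $\ell_k(X)$. There is a law $Q$ with $\|f\|=\sigma$ for which the following hold.*

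*(a) There are feasible sets of two rules each such that every general mechanism that has an equilibrium has one with $\bar R=\sigma\sqrt H$.*

*(b) With unconstrained rules, every general mechanism that has an equilibrium has one with $\bar R\ge\sigma\sqrt H/2$.*

Together with Theorem 2, part (a) shows that the minimax regret is exactly $\sigma\sqrt H$. In the worst case, one unverified number from one peer is as useful as all the peers' signals.

Both kinds of review are needed.

**Proposition 1.** *For every $K$ and $\sigma>0$, there is an instance with a common case mix and unconstrained rules with the following property. Suppose that a mechanism learns about signals only through messages, and that it either never shows controls to agents or never shows an agent's units to its peers. If it has an equilibrium, it has one with $\bar R\ge\sigma/2$.*

**Regret and noise.** A large gain makes scores noisy. Define the *noise* of a one-opinion metric by
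$$\Big(\frac1{K(K-1)}\sum_{k}\sum_{j\ne k}\|u_{kj}\|^2\Big)^{1/2}.$$
For $0\le c\le(K-1)/2$ and $t=c/(K-1)$, let
$$\rho(c)=\max_{0\le\lambda\le K}\frac{\sqrt{\lambda/K}}{1-t+t\lambda}=\begin{cases}\dfrac1{1+c},& t\le\frac1{K+1},\\[2mm] \dfrac1{2\sqrt{Kt(1-t)}},& t\ge\frac1{K+1}.\end{cases}$$
This decreases from $1$ to $1/\sqrt K$, and it satisfies $2c\,\rho(c)^2\le1$.

**Theorem 4 (Exact Frontier).** *Suppose that the case mix is common and shares are equal. Let $0\le c\le(K-1)/2$.*

*(a) In equilibrium, Peer-Adjusted TT has $\bar R\le\sigma\rho(c)$ and noise at most $c\sigma\rho(c)$.*

*(b) There is a law of the signals and $Y(0)$, with $\|f\|=\sigma$, under which every one-opinion metric with noise at most $c\sigma\rho(c)$ has $\sup\bar R\ge\sigma\rho(c)$. The supremum is over treated outcomes, with unconstrained rules.*

Part (b) applies even to a principal who knows this law and reads the reviewer's signal.

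## 5 Ranking with Multiple Agents

**Preserving the order.** Let $\hat V_k^*=\sup_{\pi\in\Pi_k}E[w_k]$ be agent $k$'s best expected score.

**Proposition 2 (Approximate Rank Preservation).** *In the setting of Theorem 2, for every $\epsilon>0$, all but at most $\sigma^2\max_k\|\ell_k\|^2/\epsilon^2$ agents satisfy $|\hat V_k^*-V_k^*|\le\epsilon$. For any two agents satisfying this, $V_j^*>V_k^*+2\epsilon$ implies $\hat V_j^*>\hat V_k^*$.*

This ranks agents by the benefit they can deliver to their own patients. If $\ell_k$ is a known positive function of $X$, one can instead weight each unit by $1/\ell_k$, as Wang et al. do. Expected scores are then those of a common case mix, and the proposition ranks agents on the reference population $Q$.

**Finite samples.** The realized score estimates a causal effect under selection on unobserved variables.

**Theorem 5 (Minimax Accuracy).** *Suppose that the case mix is common and each agent has $n$ units.*

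*(a) Suppose $\|Y^k(1)-\hat\mu_0\|\le\nu$ for all $k$, and let $c=\min\{\sqrt n,(K-1)/2\}$. With equilibrium reports and any treatment rules,*
$$\frac1K\sum_kE\big(w_k-V_k(\pi_k)\big)^2\le\frac{\sigma^2}K+\frac{3\sigma^2}{2\sqrt n}+\frac{2\nu^2}n .$$

*(b) Consider any estimator that knows $Q$ but not the treatment rules, observes $(X,T,TY)$, and adaptively reads at most $n$ peer signals in total on each agent's units. For every $\sigma>0$, there is an instance with $\|f\|\le\sigma$ and $\nu=0$, and a choice of treatment rules, for which its average mean squared error is at least*
$$\max\Big\{\frac{\sigma^2}{4K},\ \frac{\sigma^2}{32\sqrt n}\Big\}.$$

In particular, concentrating the reviews on a few patients cannot improve the rate.

## 6 Relaxing the Behavioral Assumptions

**Learning to review.** Reviewers need not compute an equilibrium. It is enough that they do nearly as well as their best fixed rule in hindsight. The argument is of the kind used for socially concave games (Even-Dar et al., 2009).

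**Proposition 3.** *Let $c=(K-1)/2$, let $a^1,\dots,a^N$ be any reporting profiles, and define*
$$\delta_k=\sup_v\frac1N\sum_{r=1}^N\big[G_k(v,a^r_{-k})-G_k(a^r)\big].$$
*If treatment rules are best responses to the average profile, then $\bar R\le\sqrt{H(\sigma^2+\sum_k\delta_k)}$.*

**Votes and accomplices.** Bounded reports limit the damage that an unblinded reviewer can do.

**Reward Function 3 (One-Bit TT).** Reviewers vote $z\in\{-1,1\}$. The adjustment on a treated unit is $bz$. On a control with reviewers $(j,l)$, agent $j$ is paid $z_j\,(Y(0)-\hat\mu_0(X)-bz_l)$.

**Theorem 6 (One Bit Suffices).** *Suppose that the case mix is common and shares are equal. Allow each agent at most $q$ accomplices, who vote arbitrarily on its units and follow their usual rules elsewhere. Let*
$$b=\frac{(K-1)\sigma}{2\sqrt{K(1+2q)}}.$$
*Suppose that each voting rule is within $\delta$ of maximizing the expected payment on a control, and that treatment rules are best responses. Then*
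$$\bar R\le\sigma\sqrt{\frac{1+2q}K}+\delta .$$
*Such voting profiles exist for every $\delta>0$.*

With $q=0$, this matches Theorem 3 up to $\delta$.

## 7 Conclusions

When blinded peer review is available, the worst-case cost of information asymmetry is the hidden heterogeneity multiplied by the square root of market concentration. One suitably rewarded opinion per treated patient attains this bound, while truthful forecasts from every peer do not.

The guarantee concerns aggregate welfare, and a provider with exclusive information can still have high regret. It also requires controls that satisfy Assumption 1. We have not tested the metric on data, and we leave open whether patients whom providers declined to treat can serve as the controls.

## A Proofs from Section 3 on Quality Metrics

Throughout, $P_k$ is the orthogonal projection onto the square-integrable functions of $(X,U_k)$. By the tower property, $P_k(Y(0)-\hat\mu_0)=P_kf$.

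**Proof of Lemma 1.** The reviewer is drawn independently of the unit, so
$$E[w_k]-V_k(\pi)=E\Big[\ell_k\pi\Big(Y(0)-\hat\mu_0-\frac1{K-1}\sum_{j\ne k}u_{kj}\Big)\Big]=E[\ell_k\pi\beta_k].$$
The last step holds because $\ell_k\pi$ is a function of $(X,U_k)$. If $\pi_k$ is a best response, then for every feasible $\pi$,
$$V_k(\pi)-V_k(\pi_k)\le E[\ell_k(\pi_k-\pi)\beta_k]\le E[\ell_k|\beta_k|].$$

For the converse, take $Y^k(1)=Y(0)-\beta_k+\epsilon\,\mathrm{sgn}(\beta_k)$, with $\mathrm{sgn}(0)=1$. Then $E[w_k]=\epsilon E[\ell_k\pi\,\mathrm{sgn}(\beta_k)]$, so the agent treats exactly when $\beta_k\ge0$. Wherever $|\beta_k|>\epsilon$, this decision is wrong and costs $|\beta_k|-\epsilon$. Hence
$$R_k=E[\ell_k(|\beta_k|-\epsilon)^+]\ge E[\ell_k|\beta_k|]-\epsilon.\qquad∎$$

**Proof of Theorem 1.** Use (3). Since $\|Y(0)\|=1$, we have $\sigma\le1$. Agent $j$'s posterior for $Y(0)$ is normal, with a fixed variance and mean $M_j=(\sqrt2B_j+W)/3$. Define
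$$\xi_k=\frac{\sqrt8B_k-W}3,\qquad\eta_k=\frac{B_k+\sqrt8W}3 .$$
These are independent standard normal variables that determine $U_k$, and $M_k=(\xi_k+\sqrt2\eta_k)/3$. For $j\ne k$ we have $E[B_jB_k]=1/4$, so
$$E[\xi_kM_j]=\tfrac19\big(\sqrt8\sqrt2\cdot\tfrac14-1\big)=0 .$$
By joint normality, $\xi_k$ is independent of $(\eta_k,(M_j)_{j\ne k})$.

Set $Y^k(1)=\sqrt2\eta_k/3$. Then $V_k(\pi)=-E[\pi\xi_k]/3$ and $V_k^*=E|\xi_k|/6>0.13$.

The rules $\pi(\xi_k,\eta_k)$ and $\pi(-\xi_k,\eta_k)$ give the same law to $(T,TY,(M_j)_{j\neq k})$, and hence the same expected reward. Their values of $V_k$ are opposite. If one is a best response then so is the other, and one of the two has regret at least $V_k^*$. ∎

**Lemma 2 (Equilibrium Reports).** *Let $0\le t<1$ and $S=\sum_kP_k$. The unique equilibrium reports are $a_k=\beta_k=P_ke$, where $e=((1-t)I+tS)^{-1}f$. Moreover,*
$$\sum_k\|a_k\|^2\le\sigma^2\max_{0\le\lambda\le K}\frac{\lambda}{(1-t+t\lambda)^2}.$$

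*Proof.* Agent $k$'s reports do not enter its own score, and treatment rules do not enter review payments. So $a_k$ is chosen to maximize $G_k$. The payment is $2a_k\Delta-a_k^2$. Averaging over the other reviewer gives the first expression in (1), and projecting onto functions of $(X,U_k)$ gives the second.

The unique best response is therefore $a_k=\beta_k$. If other agents randomize, the same holds with their mean rules, so no agent randomizes its reports in equilibrium.

Since $P_ka_k=a_k$, the equations $a_k=\beta_k$ are equivalent to
$$(1-t)a_k=P_k(f-tA),\qquad k=1,\dots,K. \tag{4}$$
Given a solution, put $e=(f-tA)/(1-t)$. Then $a_k=P_ke$ and $A=Se$, so $((1-t)I+tS)e=f$. The operator $S$ is self-adjoint with spectrum in $[0,K]$, so this equation has exactly one solution $e$. Conversely, that solution satisfies $f-tSe=(1-t)e$, so $a_k=P_ke$ solves (4).

Finally,
$$\sum_k\|a_k\|^2=\langle e,Se\rangle=\langle f,\,S((1-t)I+tS)^{-2}f\rangle,$$
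and the bound follows from the spectral theorem. ∎

**Proof of Theorem 2.** Apply Lemma 2 with $t=1/2$. Since $4\lambda/(1+\lambda)^2\le1$, we get $\sum_k\|a_k\|^2\le\sigma^2$. Lemma 1 gives $R_k\le E[\ell_k|a_k|]\le\|\ell_k\|\|a_k\|$, which proves the first two regret bounds. By Cauchy–Schwarz,
$$\bar R\le\sum_ks_k\|\ell_k\|\|a_k\|\le\sigma\sqrt H.\qquad∎$$

## B Proofs from Section 4 on Optimality

**Proof of Theorem 3.** Let $U_1,\dots,U_K$ be independent fair signs, independent of $X$. Put $d_k(X)=\sigma s_k\ell_k(X)/\sqrt H$ and
$$Y(0)=\hat\mu_0(X)+\sum_kd_kU_k,\qquad Y^k(1)=\hat\mu_0(X).$$
Then $\|f\|^2=\sum_k\|d_k\|^2=\sigma^2$ and $V_k(\pi)=-E[\ell_kd_k\pi U_k]$. For (a), let $\Pi_k$ consist of $\mathbf 1\{U_k=1\}$ and $\mathbf 1\{U_k=-1\}$. In both (a) and (b),
$$V_k^*=\tfrac12E[\ell_kd_k],\qquad\sum_ks_kV_k^*=\tfrac12\sigma\sqrt H .$$

The *mirror* of a pure strategy for agent $k$ acts as if $U_k$ had the opposite sign on each of $k$'s own units. This applies to both treatment and messages. These signs are fair and are seen only by $k$. They are also independent of every other exogenous variable that anyone observes, because $Y(0)$ is never observed on those units.

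Consequently, against any strategies of the others, a strategy and its mirror induce the same joint law of all rewards. Their values of $V_k$ are opposite.

Take any equilibrium, possibly mixed. Replace each pure strategy having $V_k>0$ by its mirror. This changes no agent's payoff from any strategy, so the new profile is an equilibrium. In it, $V_k\le0$ for all $k$, which proves (b). In (a), $V_k\le0$ forces $V_k=-V_k^*$, so $\bar R=\sigma\sqrt H$. ∎

**Proof of Proposition 1.** Let every $U_k$ equal the same fair sign $Z$. Take $Y(0)=\sigma Z$ and $Y^k(1)=\hat\mu_0=0$, so that $V_k^*=\sigma/2$.

Let every agent reverse its signal on all non-control units that it sees. If no controls are shown, this means reversing every signal. If no peer's units are shown, it means reversing signals on the agent's own units. The operation is therefore feasible in both cases.

The operation is a bijection on each agent's strategies. Applied to all agents at once, it preserves all expected rewards, so it maps equilibria to equilibria. It also reverses every $V_k$. One of the two equilibria has $\sum_ks_kV_k\le0$, and hence $\bar R\ge\sigma/2$. ∎

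**Proof of Theorem 4.** The maximum defining $\rho=\rho(c)$ is attained at $\lambda=\min\{K,(1-t)/t\}\in[1,K]$, with $\lambda=K$ if $t=0$. Substitution gives the stated formula.

(a) Lemma 2 gives $\frac1K\sum_k\|a_k\|^2\le\sigma^2\rho^2$. The regret bound follows from Lemma 1 and Cauchy–Schwarz. The squared noise equals $\frac{c^2}K\sum_k\|a_k\|^2$, which gives the noise bound.

(b) Take the maximizing $\lambda$, no covariates, and $\hat\mu_0=0$. Set $\theta^2=(\lambda-1)/(K-1)$. Let $Z$ be a fair sign, and let the $U_j$ be conditionally independent signs with $E[U_j\mid Z]=\theta Z$. Then $E[U_k\mid U_j]=\theta^2U_j$ for $j\ne k$, and $\|\sum_jU_j\|^2=K\lambda$. Let
$$Y(0)=f=\frac{\sigma}{\sqrt{K\lambda}}\sum_jU_j .$$
Then $\|f\|=\sigma$ and $E[U_kf]=\sigma\sqrt{\lambda/K}$. For any adjustments,
$$E|\beta_k|\ge E[U_k\beta_k]\ge\sigma\sqrt{\lambda/K}-\frac{\theta^2}{K-1}\sum_{j\ne k}\|u_{kj}\| .$$
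Average over $k$ and use the noise constraint. Since $\theta^2c=t(\lambda-1)$,
$$\frac1K\sum_kE|\beta_k|\ge\sigma\rho\,(1-t+t\lambda)-t(\lambda-1)\sigma\rho=\sigma\rho .$$
Applying the converse in Lemma 1 to each agent completes the proof. ∎

## C Proofs from Section 5 on Ranking

**Proof of Proposition 2.** By Lemma 1, $|E[w_k]-V_k(\pi)|\le\|\ell_k\|\|a_k\|$ for every $\pi$. The same bound therefore holds for $|\hat V_k^*-V_k^*|$. The squares of these bounds sum to at most $\sigma^2\max_k\|\ell_k\|^2$, which gives the count. The ordering claim follows from the triangle inequality. ∎

**Proof of Theorem 5.** (a) By Lemmas 1 and 2, the average squared bias is at most $\sigma^2\rho(c)^2$. This equals $\sigma^2/K$ if $c=(K-1)/2$, and is at most $\sigma^2/(2\sqrt n)$ if $c=\sqrt n$.

Each score is an average of $n$ i.i.d. terms. By Theorem 4(a), the average variance is at most
$$\frac2n\big(\nu^2+c^2\sigma^2\rho(c)^2\big)\le\frac{2\nu^2}n+\frac{c\sigma^2}n\le\frac{2\nu^2}n+\frac{\sigma^2}{\sqrt n}.$$
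Adding the two bounds proves (a).

(b) We use Le Cam's two-point bound. Suppose that two hypotheses have target values $h$ apart, and that their data laws are at total variation distance $v$. Then the average of the two mean squared errors is at least $h^2(1-v)/4$.

In both instances below there are no covariates and $Y^k(1)=\hat\mu_0=0$. Agent $k$ uses the rule $\mathbf 1\{U_k=\omega_k\}$, where the $\omega_k$ are independent fair signs. We bound agent $k$'s risk conditionally on $\omega_{-k}$. Averaging over $k$ and $\omega$ then shows that some fixed $\omega$ attains the bound.

*First instance.* Use the law from Theorem 3 with equal shares. Then $V_k=-\omega_k\sigma/(2\sqrt K)$, and the law of the data does not depend on $\omega_k$. The risk is at least $\sigma^2/(4K)$.

*Second instance.* Use $Z$ and the $U_j$ from the proof of Theorem 4, now with $\theta=n^{-1/4}/2$ and $Y(0)=\sigma Z$. Then $\|f\|\le\sigma$ and $V_k=-\omega_k\sigma\theta/2$.

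Under either value of $\omega_k$, the signs $D=2T-1=\omega_kU_k$ on agent $k$'s units are i.i.d. and fair. Suppose that the estimator reads a new peer signal on such a unit, and that the peer signals already read on it sum to $N$. Given the whole history, the new signal has mean
$$\theta\tanh\big(\alpha(N+\omega_kD)\big),\qquad\alpha=\operatorname{artanh}\theta .$$
Since $\tanh(x+\alpha)-\tanh(x-\alpha)\le2\tanh\alpha$, the two possible means differ by at most $2\theta^2$.

For signs with means $x$ and $y$, the KL divergence is at most the $\chi^2$ divergence $(x-y)^2/(1-y^2)$. Each reading therefore contributes at most $4\theta^4/(1-\theta^2)\le1/(3n)$. Readings on other agents' units contribute nothing.

By the chain rule, the total KL divergence is at most $1/3$. Pinsker's inequality gives $v\le1/2$. The risk is therefore at least $\sigma^2\theta^2/8=\sigma^2/(32\sqrt n)$. ∎

## D Proofs from Section 6 on Behavioral Assumptions

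**Proof of Proposition 3.** Let $\bar\beta_k$ be the edge under the average profile. The payment $G_k(v,a_{-k})$ is affine in $a_{-k}$. By (1), the best fixed rule therefore earns $\|\bar\beta_k\|^2$ on average, so
$$\|\bar\beta_k\|^2=\frac1N\sum_rG_k(a^r)+\delta_k .$$
Summing over $k$ and using (2) gives $\sum_k\|\bar\beta_k\|^2\le\sigma^2+\sum_k\delta_k$. Lemma 1 and Cauchy–Schwarz finish the proof. ∎

**Proof of Theorem 6.** The case $\sigma=0$ follows from Lemma 1, so suppose $\sigma>0$. Let $a_k(X,U_k)\in[-1,1]$ be agent $k$'s mean vote. Put $t=b/(K-1)$ and $\beta_k=P_k(f-t(A-a_k))$.

The expected payment on a control is $\langle a_k,\beta_k\rangle$. Its maximum over $a_k$ is $E|\beta_k|$. Hence
$$\sum_kE|\beta_k|-K\delta\le\sum_k\langle a_k,\beta_k\rangle=\langle A,f\rangle-t\|A\|^2+t\sum_k\|a_k\|^2\le\frac{\sigma^2}{4t}+tK .$$

An accomplice $j$ who casts votes $z_j'$ on $k$'s units changes $k$'s expected score by $tE[T(a_j-z_j')]$. Pointwise, $T(a_j-z'_j)\in[a_j-1,a_j+1]$. The change therefore lies in an interval of length $2t$ that does not depend on the treatment rule. The argument of Lemma 1 then gives $R_k\le E|\beta_k|+2qt$. Thus
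$$\bar R\le\frac{\sigma^2}{4tK}+(1+2q)t+\delta=\sigma\sqrt{\frac{1+2q}K}+\delta .$$

For existence, consider the bounded function
$$\Phi(a)=\langle A,f\rangle-t\sum_{j<l}\langle a_j,a_l\rangle .$$
A change of voting rule by one agent changes $\Phi$ and that agent's payment by the same amount. Any profile within $\delta$ of $\sup\Phi$ therefore has the required property. ∎

## E Additional Discussion of Modeling Assumptions

**Rivalry.** Ranked agents may wish to lower each other's scores. Suppose that $c=(K-1)/2$ and that agent $k$ maximizes
$$E[w_k]-\frac\alpha{K-1}\sum_{j\ne k}E[w_j]+L\,G_k,$$
where $\alpha\ge0$ and $L>0$. The report $a_k$ enters $E[w_j]$ through the term $-\frac12\langle\ell_j\pi_j,a_k\rangle$. By (1), any equilibrium therefore satisfies
$$a_k=\beta_k+\frac{\alpha}{4L(K-1)}\sum_{j\ne k}P_k(\ell_j\pi_j).$$
Proposition 3 applies with $N=1$ and $\delta_k\le(\alpha/4L)^2\max_j\|\ell_j\|^2$. Raising the weight $L$ on review payments makes the effect of rivalry arbitrarily small.

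**Reviews that reveal less.** Suppose that an agent has more information when treating than when reviewing, and let $P_k^+$ be the corresponding conditional expectation. Assume that
$$\|P_k^+h\|^2\le\Lambda\|P_kh\|^2$$
for every square-integrable function $h$ of $(X,Y(0),U_{-k})$. The review game is unchanged, and Lemma 1 holds with the edge $P_k^+(Y(0)-\hat\mu_0-t(A-a_k))$. The proof of Theorem 2 then gives $\bar R\le\sigma\sqrt{\Lambda H}$.

For example, suppose that $Y(0)$ is determined by a fair sign that the treating agent sees exactly, while reviewers see conditionally independent copies with correlation $\theta$. Then the assumption holds with $\Lambda=\theta^{-2}$.
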